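# Containment control under measurement noises: an entropy criterion for leaders with stationary velocities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which moving leaders can be contained when every position measurement carries white noise. The followers are single integrators with unconstrained inputs on a fixed directed network. The leaders' velocities form an arbitrary stationary process, and their velocities and initial positions have finite fourth moments. The *containment entropy* of a group of leaders is defined as the exponential growth rate of the number of paths needed for one of them to stay near the moving convex hull. We prove that the time-averaged mean square distance from each follower to the hull of its upstream leaders can be driven to zero if and only if these hulls have zero containment entropy. One protocol solves all solvable cases. It uses the graph, the noise intensities, a common clock and a shared random seed, but no model of the leaders and no channel other than the position measurements. When the positions are also stationary, the criterion holds exactly when each hull contains a moving point of zero Kolmogorov–Sinai entropy. In that case a protocol depending on the leaders' law achieves mean square containment without time averaging.

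## 1 Introduction

Containment control asks a group of followers to approach the convex hull of a group of leaders by using local information. With exact measurements the problem is well understood (Ji et al., 2008; Liu et al., 2012). Exact or arbitrarily accurate containment is then possible even for leaders with unknown bounded velocities (Cao et al., 2012; Nematollahi et al., 2026).

Persistent noise is usually handled by a vanishing gain $a(t)$ (Huang and Manton, 2009; Li and Zhang, 2009). Tang et al. (2012) applied this method to leaders at rest. Zheng, Li and Wang (2014), the starting point of this paper, obtained necessary and sufficient conditions on the graph and the gain, both for leaders at rest and for leaders with velocity $a(t)C$. As in Hu and Feng (2010), these dynamic leaders have to slow down together with the followers' gain. Later work covers first- and second-order agents (Wang et al., 2014) and Markovian topologies (Li et al., 2015). For polynomial leaders, Cheng et al. (2016) obtained containment of the mean with a bounded mean square error. Each of these results fixes a model of the leaders and a form of protocol. To our knowledge, the underlying question has remained open: which motions can be contained under noise at all?

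For a single signal, Furstenberg (1967) showed that zero-entropy processes can be separated from noise; see also Lev et al. (2015). Duncan (1970) related the filtering error to mutual information. These facts do not settle containment. A follower needs only some point of the hull, so containment may be possible when no leader and no fixed convex combination of leaders can be tracked. Moreover, the hull may drift and expand without bound, and different leaders may be seen by different followers.

This paper has two main results.

First, for leaders with stationary velocities and finite fourth moments, time-averaged mean square containment in the upstream hulls is possible if and only if their containment entropy is zero (Theorem 6). Necessity holds for all causal protocols and all positive noise intensities. Sufficiency is achieved by one protocol that does not know the leaders' law. Our entropy is modelled on feedback and invariance entropy (Nair et al., 2004; Colonius and Kawan, 2009; Kawan and Yüksel, 2019). In that theory, entropy is compared with a channel capacity. Here the measurements have positive capacity, and yet the threshold is zero.

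Second, when the positions are stationary, we express the criterion geometrically and remove the time average (Theorem 9). One consequence is that leaders with completely positive entropy can be contained only if standing still would already suffice.

Section 2 gives definitions and standard tools. Sections 3 and 4 prove the two results. Section 5 gives examples, two of which show the role of the hypotheses. Section 6 concludes.

Throughout, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Entropy, mutual information and relative entropy are denoted by $H$, $I$ and $D$. Logarithms are natural.

## 2 Preliminaries

The network $\mathscr G$ is a directed graph on $n$ agents with positions $x_i\in\mathbb R^N$. An edge $(j,i)$ means that $i$ measures $j$. The leaders, forming the set $\mathscr R$, have no incoming edges. The other agents are followers. Let $\mathscr R_i$ be the set of leaders with a directed path to follower $i$. For $\mathscr S\subset\mathscr R$, write $x_{\mathscr S}=(x_j)_{j\in\mathscr S}\in\mathbb R^d$, where $d=N|\mathscr S|$.

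For a point $z$ and a configuration $X$ with convex hull $Co(X)$, put
$$\rho(z,X)=\operatorname{dist}(z,Co(X)),\qquad \bar\rho=\min(1,\rho).$$
Both functions are 1-Lipschitz in each argument, and $\rho$ is convex in $z$.

**Definition 1.** Let $\rho_i(t)=\rho(x_i(t),x_{\mathscr R_i}(t))$. Containment holds *in mean square* if $E\rho_i(t)^2\to0$ for every follower $i$. It holds *in average mean square* if $T^{-1}\int_0^TE\rho_i(t)^2dt\to0$ for every follower $i$.

If every leader reaches every follower, the target is the usual hull. Otherwise it is the target that guarantees containment regardless of the leaders that cannot influence $i$.

**Definition 2.** Let $M_{\mathscr S}(T,\varepsilon)$ be the least size of a set $\mathcal C$ of deterministic Borel paths $c:[0,T]\to\mathbb R^N$ such that
$$E\min_{c\in\mathcal C}\frac1T\int_0^T\bar\rho(c(t),x_{\mathscr S}(t))\,dt\le\varepsilon. \tag{1}$$
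The *containment entropy* of $\mathscr S$ is
$$h(\mathscr S)=\sup_{\varepsilon>0}\limsup_{T\to\infty}\frac1T\log M_{\mathscr S}(T,\varepsilon).$$

The path in (1) is selected with hindsight, so $h$ involves neither causality nor noise. By a diagonal argument, $h=0$ if and only if there are sets $\mathcal C_T$ with $\log|\mathcal C_T|=o(T)$ for which the left side of (1) tends to zero.

The first lemma is Shannon's random covering argument (Cover and Thomas, 2006, Chapter 10).

**Lemma 3.** Let $Z,U$ be random elements of standard Borel spaces, let $0\le g\le1$ be measurable, and let $a>0$. There are $M=\lceil ae^a\rceil$ points $z_1,\dots,z_M$ with
$$E\min_m g(z_m,U)\le Eg(Z,U)+\frac{I(Z;U)+2}{a}.$$

**Proof.** Assume $I(Z;U)<\infty$, and let $\iota$ be the information density. Draw the $z_m$ independently from the law of $Z$. For fixed $u$ and $s$, put $p=P(g(Z,u)\le s,\ \iota\le a\mid U=u)$. One draw satisfies $g(z_m,u)\le s$ with probability at least $pe^{-a}$. All draws fail with probability at most
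$$(1-pe^{-a})^M\le1-p+e^{-Me^{-a}}\le1-p+1/a.$$
Integrate over $u$ and $s\in[0,1]$, and use $P(\iota>a)\le E\iota^+/a\le(I(Z;U)+1)/a$. Some realization of the draws attains the bound. ∎

The next lemma uses the deconvolution kernel of Stefanski and Carroll (1990).

**Lemma 4.** Let $G\sim N(0,\Sigma)$ in $\mathbb R^d$ and $\delta>0$. There are $\Gamma\ge1$ and functions $f_z$, $z\in\mathbb R^N$, bounded by $\Gamma$ and $\Gamma$-Lipschitz, such that $|Ef_z(X+G)-\bar\rho(z,X)|\le\delta$ for all $z$ and $X\in\mathbb R^d$.

**Proof.** Take a real even Schwartz function $\psi$ with integral one and compactly supported Fourier transform. Rescale it so that $\int|y||\psi(y)|dy\le\delta$. Define the Schwartz function $k$ by $\hat k(\omega)=\hat\psi(\omega)e^{\omega^T\Sigma\omega/2}$. Put $f_z=\bar\rho(z,\cdot)*k$ and $\Gamma=\int|k|$. Then $Ef_z(\cdot+G)=\bar\rho(z,\cdot)*\psi$, and the claims follow. ∎

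**Lemma 5** (Exponential weights; Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $|s_j(m)|\le\Gamma$ for $j\le J$ and $m\le M$. Define probabilities $p_j(m)\propto\exp(-\eta\sum_{j'<j}s_{j'}(m))$, where $\eta=\Gamma^{-1}\sqrt{2\log M/J}$. Then, for every $J'\le J$,
$$\sum_{j\le J'}\sum_mp_j(m)s_j(m)\le\min_m\sum_{j\le J'}s_j(m)+\Gamma\sqrt{2J\log M}.$$

## 3 Containment control with multiple dynamic leaders

The leaders obey $\dot x_{\mathscr R}=v_{\mathscr R}$. Each follower obeys $\dot x_i=u_i$, starts from a deterministic point and knows its own position. As in Zheng et al. (2014), the measurement on an edge $(j,i)$ is
$$dY_{ji}=x_j\,dt+\sigma_{ji}\,dW_{ji}. \tag{2}$$
Here $\sigma_{ji}>0$, and the $W_{ji}$ are independent standard Brownian motions, independent of the leaders.

A *protocol* specifies each follower's continuous trajectory as a causal function of time, its measurements and an independent random seed. The seed may be shared. We require a strong solution: $x_i$ on $[0,t]$ is a measurable function of the measurements up to time $t$ on the edges leaving $\mathscr R_i$, together with a variable $\vartheta$ that collects the seed and the noises between followers. Inputs are not constrained.

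We use the following conditions.

**(A1)** $\mathscr R_i\ne\emptyset$ for every follower $i$.

**(A2)** $v_{\mathscr R}$ is a measurable, strictly stationary process, $\kappa:=\|v_{\mathscr R}(0)\|_4<\infty$, and $\|x_{\mathscr R}(0)\|_4<\infty$.

**(A3)** $h(\mathscr R_i)=0$ for every follower $i$.

No ergodicity or independence between leaders is assumed.

**Theorem 6.** Assume (A1)–(A2). Some protocol achieves containment in average mean square if and only if (A3) holds. More precisely:

1. There is one protocol, depending only on $\mathscr G$, $N$ and the $\sigma_{ji}$, that achieves it for every law of the leaders satisfying (A2)–(A3) and all initial positions of the followers.
2. If $h(\mathscr R_i)>0$, there is $c_0>0$ such that every protocol satisfies
$$\limsup_{T\to\infty}\frac1T\int_0^TE\min(1,\rho_i(t))\,dt\ge c_0 .$$
In particular, $\rho_i(t)$ cannot tend to zero in mean square or almost surely.

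Below, $C$ denotes constants that may depend on $\mathscr G$, $N$, the noise intensities and the moments in (A2). The protocol does not use them.

### 3.1 Candidate paths and relaying

We first construct a list of paths that works for every law. The construction combines a universal source code (cf. Ziv, 1972) with greedy covering.

**Lemma 7.** Let $1/\delta$ and $T$ be positive integers. There are paths $c^1,c^2,\dots$ on $\delta\mathbb Z\cap[0,T)$, depending only on $N,d,\delta,T$, with the following property. If (A2) holds, $X=x_{\mathscr S}$ and $h(\mathscr S)=0$, then for every $\beta>0$,
$$\limsup_{T\to\infty}E\min_{m\le e^{\beta T}}\frac\delta T\sum_t\bar\rho(c^m(t),X(t))\le C\sqrt\delta .$$

**Proof.** Let $U$ be an independent uniform point of $[0,1)^d$, and put $\Lambda_k=\lfloor X(k\delta)/\delta+U\rfloor$. The fractional part of $X(k\delta)/\delta+U$ is uniform and independent of $X$. Hence the increments of $\Lambda$ are stationary. Let $P_T$ be the law of $(\Lambda_k)_{k<T/\delta}$.

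Fix the distribution $p(u)\propto e^{-|u|}$ on $\mathbb Z^d$. Enumerate all pairs $(L,\nu)$ with $\nu=(\nu'+p^{\otimes L})/2$, where $\nu'$ is a finitely supported rational distribution on $(\mathbb Z^d)^L$. Each pair defines a process that starts with law $p$ and has independent $L$-blocks of increments with law $\nu$. Let $Q_T$ be the mixture of these processes with weights $2^{-1},2^{-2},\dots$, restricted to $k<T/\delta$.

Let $H_L$ be the entropy of $L$ increments of $\Lambda$, and put $\bar H=\lim H_L/L=\inf H_L/L$. By dominated convergence, some $\nu$ has cross-entropy at most $H_L+1$ for such a block. Since $H(P_T)\ge(T/\delta-1)\bar H$,
$$\limsup_T\frac\delta TD(P_T\|Q_T)\le\frac{H_L+1}L-\bar H .$$
Letting $L\to\infty$ gives
$$D(P_T\|Q_T)=o(T). \tag{3}$$

Say that a path $c$ *serves* a lattice sequence $\lambda$ if the average of $\bar\rho(c(k\delta),\delta\lambda_k)$ is at most $\sqrt\delta$. Choose $c^1,c^2,\dots$ successively, so that the $Q_T$-mass newly served by each is at least half the supremum possible. After $M=\lfloor e^{\beta T}\rfloor$ steps, no path serves more than $2/M$ of new mass.

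Take the sets $\mathcal C_T$ given by $h=0$. By averaging over $u\in[0,\delta)$, there is an offset for which the sampled paths $k\mapsto c(k\delta+u)$ have expected minimal loss $o(1)$ against $X(k\delta+u)$. Their expected minimal loss against $\delta\Lambda_k$ is then at most $C\delta+o(1)$. By Markov's inequality, one of them serves $\Lambda$ except with probability $C\sqrt\delta+o(1)$.

Let $\mathcal E$ be the set of sequences served by one of these paths but by none of $c^1,\dots,c^M$. Then $Q_T(\mathcal E)\le2|\mathcal C_T|/M=e^{-\beta T+o(T)}$. Data processing and (3) give
$$P_T(\mathcal E)\le\frac{D(P_T\|Q_T)+\log2}{\log(1/Q_T(\mathcal E))}\to0 .$$
A path serving $\Lambda$ has loss at most $\sqrt\delta+\delta\sqrt d$ against $X$, which proves the lemma. ∎

The followers pass on data through their own motion, an idea going back to Witsenhausen (1968). Each follower's position is a *nominal path* $x_i^0$ plus a signal. On each unit interval with integer endpoints, all nominal paths will be affine on cells of length $1/q$, for an integer $q$ known in advance. On that interval define the carriers
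$$\varphi_k(t)=\cos(2\pi(2k-1)qt)-\cos(4\pi kqt),\qquad k\ge1 .$$
They are orthonormal, vanish at the endpoints, and are orthogonal to every function that is affine on each cell.

A *slot* is an interval with integer endpoints. To send numbers $b_k$ in a slot of length $B$, follower $j$ adds $B^{-1/2}\sum b_k\varphi_k$ to its first coordinate. A follower $i$ that measures $j$ integrates $B^{-1/2}\varphi_k$ against the first coordinate of $dY_{ji}$. It obtains $b_k+\sigma_{ji}G_k$, with independent standard Gaussian $G_k$.

We call $\sum b_k^2$ the *energy* of the transmission. Distinct transmissions use disjoint infinite sets of carriers. They therefore do not interfere, and the time integral of the squared signal is the sum of the energies.

Positions may grow without bound, whereas errors in transmitted increments accumulate. We avoid both difficulties with the dyadic partial sums of Fenwick (1994).

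**Lemma 8.** Suppose a follower knows $w_j\in\mathbb R^N$ at the end of the $j$th of $J$ consecutive slots of equal length, where $E|w_1|\le a_0$ and $E|w_{j+1}-w_j|\le a$. Let $0<\theta\le1$. There is a scheme, not depending on $a_0$ or $a$, by which any follower reachable from it obtains $\hat w_j$ by the end of slot $j+n$, with $\|\hat w_j-w_j\|_4\le C\theta$. The total energy has $L^2$ norm at most
$$CJ\log^2(2+a/\theta)+C\log^3\big(2+J+(a_0+aJ)/\theta\big).$$

**Proof.** Consider first one integer $w$ and a reliability parameter $s\ge1$. Send its positive and negative parts in binary. Digit $k\ge0$ is sent as $0$ or $a_k=\sigma\sqrt{32(k+s)}$, where $\sigma=\max\sigma_{ji}$, and is decoded with threshold $a_k/2$. The error in each part is at most
$$\sum_k2^k\mathbf 1\{|\sigma G_k|\ge a_k/2\},\qquad\text{where } P(|\sigma G_k|\ge a_k/2)\le2e^{-4(k+s)} . \tag{4}$$
This sum is almost surely finite and has $L^4$ norm at most $Ce^{-s}$. Each relay resends its decoded integer in the next slot, so the same bound holds over the whole path.

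The energy of one hop is at most $C(s+\log(2+|w|))^2$. By concavity of $(s+3+\log(2+x))^4$, the energy over the whole path has $L^2$ norm at most $C(s+\log(2+E|w|))^2$. Vectors are sent coordinatewise.

Now put $w'_j=\lfloor w_j/\theta\rfloor$ and $w'_0=0$. If $2^p$ is the largest power of two dividing $j$, send $w'_j-w'_{j-2^p}$ with $s=p+1$. Each $w'_j$ is a sum of messages of index at most $j$ with distinct values of $p$. Its decoding error therefore has $L^4$ norm at most $C\sum_pe^{-p}$. Multiplication by $\theta$ gives $\hat w_j$.

At most $J2^{-p}$ messages have parameter $p$. Unless $j$ is a power of two, their mean size is at most $2^pa/\theta+C$. Summing their energies over $p$ gives the first term. The powers of two give the second. ∎

### 3.2 The protocol

The followers compare the candidate paths of Lemma 7 using sparse samples. They reject candidates that are far from a rough estimate of the hull, and they signal more only when no candidate performs well. Estimating losses from noisy data in this way follows Weissman and Merhav (2001). The treatment of delay follows Weinberger and Ordentlich (2002).

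**Hubs.** In the subgraph of followers, choose one *hub* in each strongly connected component that has no incoming edge from another component. Assign every follower to a hub from which it is reachable. The hubs work separately, so fix a hub $o$ and put $X=x_{\mathscr R_o}$. Every follower $i$ assigned to $o$ has $\mathscr R_o\subset\mathscr R_i$. It is therefore enough to control $\rho(x_i,X)$.

For each leader in $\mathscr R_o$, fix an edge from it into the component of $o$. A *sample* over $[t,t+\delta]$ is the vector of the quantities $\delta^{-1}(Y(t+\delta)-Y(t))$ on these edges. It equals the average of $X$ over the interval plus Gaussian noise of known covariance. Its components are relayed by Lemma 8 to all followers assigned to $o$. Every follower involved in this relaying is reachable from $o$.

**Levels.** For each level $r\ge1$, choose the following parameters in order. We usually omit the index $r$.

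- Put $\varepsilon=2^{-r}$, and take a power of two $B$ with $\log^2(2+B)\le\varepsilon B$.
- Put $R=B^2/\varepsilon$ and $\delta=(\varepsilon/R^2)^8$.
- Take $\Gamma$ and $f_z$ from Lemma 4, for accuracy $\delta$ and the noise of a sample of duration $\delta$.
- Take a power of two $B'$ with $\log^2(2+\Gamma B'/\delta^2)\le\varepsilon B'$, and put $\beta=\delta^2/(\Gamma^2B')$.

Let $r(T)$ be the largest $r$ such that $1/\beta\le\log T$ at all levels up to $r$. Then $r(T)\to\infty$. At these levels, all of $1/\varepsilon,B,R,1/\delta,\Gamma,B'$ are at most $\log T$.

**Epochs.** The protocol operates in epochs $[T,2T)$, where $T$ runs through all sufficiently large powers of two. The nominal paths stay at their initial points until one time unit before the first epoch. In an epoch, $q$ is the largest power of two not exceeding $\log T$; before the first epoch, $q=1$.

Each epoch is divided into blocks of length $\ell$, the power of two in $[\sqrt T,2\sqrt T)$. Each block has a level $r\le r(T)$, and its *nodes* are the multiples of $\delta_r$ in it. The followers proceed as follows.

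1. *Coarse stream.* Use slots of length $B$, starting $n+2$ slots before the block. The sample over the last time unit of each slot is relayed with $\theta=1$. Let $\tilde X(t)$ be the latest sample decoded by time $t-1$.

2. *Fine stream.* Divide the block into slots of length $B'$. In slot $j$ the seed selects an independent uniform node $\tau_j$. The sample $\zeta_j$ over $[\tau_j,\tau_j+\delta]$ is relayed with $\theta=\delta/\Gamma$. Using the paths of Lemma 7 for horizon $2T$, each follower computes the scores
$$s_j(m)=f_{c^m(\tau_j)}(\hat\zeta_j),\qquad m\le e^{\beta T}.$$

3. *Proposal.* Each follower draws $m_j$ from the exponential weights of Lemma 5, with $J=T/B'$. It uses the scores of slots $j-(n+2),\,j-2(n+2),\dots$, going back to when the present level began in this epoch. At the nodes of slot $j$ it proposes $z_t=c^{m_j}(t)$.

4. *Motion.* If $\rho(z_t,\tilde X(t))\le R$, set $x_i^0(t)=z_t$. Otherwise let $x_i^0(t)$ be the first point of $\tilde X(t)$. Interpolate linearly between consecutive nodes. Each node value is known one time unit in advance, so this is causal.

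5. *Change of level.* The first two blocks have level $r(T)$. Suppose blocks $b$ and $b+1$ have the same level $r\ge2$. At the end of block $b$, the hub declares *failure* if
$$\min_m\sum_jB's_j(m)>\delta^{1/4}T,$$
where the sum runs over this level's slots so far, except the last $n$. After a failure, block $b+2$ has level $r-1$. In all other cases it has the level of block $b+1$.

The hub announces the level of block $b+2$ by the one-integer code of Lemma 8, using unit slots and $s=3\log T$. The announcement arrives before that block's coarse stream starts. An invalid announcement is read as level 1.

### 3.3 Proof of Theorem 6

**Sufficiency.** Fix a follower $i$ assigned to $o$. We show that the expected integral of $\rho(x_i^0,X)^2$ over an epoch, and the expected energy used for that epoch, are both $o(T)$. Summing over epochs and hubs then proves part 1. Write $\operatorname{err}(T)$ for quantities bounded by $CT^{3/4}\log^CT$, uniformly over $r\le r(T)$.

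*Step 1: reduction to the cost of each level.* By (4), some announcement in the epoch is wrong with probability $O(T^{-11})$. Silence encodes zero. Thus, whatever levels the followers use, each decoded integer is bounded by the intended message plus the errors in (4). It follows that $\rho(x_i^0(t),X(t))$ is bounded by a variable of $L^4$ norm $O(T\log^CT)$, and that the cost of the epoch has $L^2$ norm $O(T^4)$. By Cauchy–Schwarz, wrong announcements contribute $o(1)$. The announcements themselves use expected energy at most $\operatorname{err}(T)$. We may therefore analyse the system with correct announcements.

Imagine that the streams of every level are sent in every block, on their own carriers. This defines $\tilde X$ and $s_j$ for each level throughout the epoch. Since transmissions do not interfere, they agree with the actual values wherever that level is in use.

Put $\Delta_t=|\tilde X(t)-X(t)|$ and $\omega_t=\int_t^{t+\delta}|\dot X|$. Let $\mathcal W_r$ be the total energy of the imagined streams of level $r$. Lemma 8 and the choice of $B,B'$ give
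$$\|\Delta_t\|_4\le CB,\qquad\|\omega_t\|_4\le\kappa\delta,\qquad\|\mathcal W_r\|_2\le C\varepsilon T+\operatorname{err}(T). \tag{5}$$

At each node, $\rho(x_i^0(t),X(t))\le R+\Delta_t$. Moreover,
$$\rho(x_i^0(t),X(t))^2\le(R+\Delta_t)^2\,\bar\rho(z_t,X(t))+\frac{\Delta_t^4}{(R-1)^2}. \tag{6}$$
This is immediate if $z_t$ is accepted. If it is rejected, the left side is at most $\Delta_t^2$, and either $\Delta_t>R-1$ or $\bar\rho(z_t,X(t))=1$.

By convexity, the distance between two nodes is at most the larger of its values at these nodes plus $\omega_t$. Let $\mathcal I_r$ be the interval, possibly empty, on which level $r$ is used. The first nodes of the blocks, including that of the next epoch, contribute at most $\operatorname{err}(T)$ in expectation. The remaining cost is at most $C\sum_rV_r$, where
$$V_r=\delta\sum_{\text{nodes }t\in\mathcal I_r}\big(\rho(x_i^0(t),X(t))^2+\omega_t^2\big)+\mathcal W_r\mathbf 1\{\mathcal I_r\ne\emptyset\}.$$

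*Step 2: high levels are cheap.* Condition on $X$ and on the randomness used before slot $j$, and let $m$ be an index determined by these variables. The time $\tau_j$ and the noise in $\zeta_j$ are fresh. Lemma 4 gives
$$B's_j(m)=\delta\sum_{t\in\text{slot }j}\bar\rho(c^m(t),X(t))+B'\eta_j+e_j . \tag{7}$$
Here $\eta_j$ has conditional mean zero, $|\eta_j|\le2\Gamma$, and
$$|e_j|\le e_j^*:=B'\delta+\delta\sum_{t\in\text{slot }j}\omega_t+B'\Gamma\sum_{i'}|\hat\zeta_j^{(i')}-\zeta_j| .$$
The last sum is over the followers assigned to $o$. Over the epoch, $E\sum_je_j^*\le C\delta T$. Also, the values $B's_j(m)$ computed by two followers differ by at most $e_j^*$, for every $m$.

Let $r\ge2$. If $\mathcal I_r$ contains at least three blocks, the hub declared no failure two blocks before its end. Thus, in all cases, the hub's value of $\min_m\sum_{j\in\mathcal I_r}B's_j(m)$ is at most $\delta^{1/4}T+3\Gamma\ell$.

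Apply Lemma 5 to each residue class of slots modulo $n+2$. The total regret, multiplied by $B'$, is at most $C\Gamma T\sqrt{B'\beta}=C\delta T$. Neither the scores nor the levels depend on the draws $m_j$. Both $m_j$ and the event $\{j\in\mathcal I_r\}$ are determined before slot $j$. Taking expectations in (7) therefore gives
$$E\,\delta\sum_{t\in\mathcal I_r}\bar\rho(z_t,X(t))\le C\delta^{1/4}T+3\Gamma\ell .$$
By (5), (6) and Cauchy–Schwarz,
$$EV_r\le CR^2\delta^{1/8}T+C\frac{B^4}{R^2}T+C\varepsilon T+\operatorname{err}(T)\le C2^{-r}T+\operatorname{err}(T). \tag{8}$$

*Step 3: low levels are rarely reached.* Fix $r\ge2$. Let $m^*$ be the best index in Lemma 7, which is a function of $X$. Failure of level $r$ requires the hub's sum of $B's_j(m^*)$ over some interval of slots to exceed $\delta^{1/4}T$.

Use (7) for this sum. Since $h(\mathscr R_o)=0$, Lemma 7 bounds the expected total of the first terms by $C\sqrt\delta\,T+o(T)$. Doob's inequality bounds the expected maximum over intervals of the martingale terms by $C\Gamma\sqrt{B'T}$. The last terms contribute at most $C\delta T$. Hence
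$$\limsup_{T\to\infty}P(\text{level }r\text{ fails})\le C\delta_r^{1/4}.$$

A fixed level $r_0$ is reached only if all levels in $(r_0,r(T)]$ fail. As $\delta_r\to0$, we obtain $P(\mathcal I_{r_0}\ne\emptyset)\to0$. Also $\|V_{r_0}\|_2=O(T)$ by (5), so $EV_{r_0}=o(T)$. There are at most $\log T$ levels, so (8) gives
$$\limsup_TT^{-1}\sum_rEV_r\le C\sum_{r>r_0}2^{-r}$$
for every $r_0$. This proves part 1.

**Necessity.** Let $X=x_{\mathscr R_i}$. Stack the measurements on the edges leaving $\mathscr R_i$, each divided by its noise intensity, as $dY=\Omega X\,dt+dW$. Choose $\varepsilon>0$ such that
$$h_\varepsilon:=\limsup_TT^{-1}\log M_{\mathscr R_i}(T,\varepsilon)>0 .$$
Fix $\delta$ with $1/\delta$ an integer and $c_1\delta\le\varepsilon/10$, where $c_1=2\sqrt d+\kappa$. Constants may now depend on $\delta$, but never on the protocol.

*Step 1: the past says little about a long future.* For $s\in\delta\mathbb Z_{\ge0}$, put $A(s)=X(s)+\delta G(s)$, with new independent standard Gaussian vectors $G(s)$. For $j\ge0$ define
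$$\xi_{j+1}=\Big(\big(A(j+s)-A(j)\big)_{s=\delta,2\delta,\dots,1},\ \big(Y(j+s)-Y(j)-s\Omega A(j)\big)_{0\le s\le1}\Big).$$
By (A2), the sequence $(\xi_j)$ is stationary. Given $X$ and the noises up to time $j$, the law of $\xi_{j+1}$ is a translate of a fixed Gaussian measure. Its relative entropy with respect to that measure is
$$\frac1{2\delta^2}\sum_s|X(j+s)-A(j)|^2+\frac12\int_0^1|\Omega(X(j+s)-A(j))|^2ds,$$
which has mean at most $C$. Hence the numbers $b_w=I(\xi_{w+1};\xi_1,\dots,\xi_w)$ increase to a finite limit $b$.

Let $T=KL$ with integers $K,L$. For $0\le k<K$, put
$$\Xi_k=(\xi_{kL+1},\dots,\xi_{kL+L}),\qquad\mathcal P_k=(A(0),\xi_1,\dots,\xi_{kL}).$$
Note that $\mathcal P_k$ determines $A$ and $Y$ up to time $kL$. The chain rule gives
$$I(\Xi_k;\xi_1,\dots,\xi_{kL})=\sum_{w<L}(b_{kL+w}-b_w)\le\sum_{w<L}(b-b_w).$$
Furthermore,
$$I(A(0);\xi_1,\dots,\xi_T)\le I(A(0);X)+I(A(0);\xi_1,\dots,\xi_T\mid X)=O(\log T).$$
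Indeed, the first term is at most $E|X(0)|^2/(2\delta^2)$. Given $X$, the $\xi_j$ are functions of $G(s)-G(0)$ and $W(t)-t\delta\Omega G(0)$. These observe $G(0)$ in Gaussian noise with total signal-to-noise ratio $O(T)$. Another use of the chain rule yields
$$\sum_{k<K}I(\Xi_k;\mathcal P_k)\le K\sum_{w<L}(b-b_w)+O(\log T). \tag{9}$$

*Step 2: an accurate follower does not need recent measurements.* Fix a protocol. Keep $Y$ up to time $kL$, and continue it on $[kL,kL+L]$ by
$$dY'=\Omega A(kL)\,dt+dW',$$
where $W'$ is a new Brownian motion. Let $Z_k$ be the trajectory of follower $i$ on this interval when it is computed from $Y'$ and $\vartheta$. Let $\alpha_k$ and $\alpha'_k$ be the expected averages over this interval of $\bar\rho(x_i,X)$ and $\bar\rho(Z_k,X)$.

The joint law of $(X,\vartheta,A(kL),Y')$ has relative entropy
$$\frac12E\int_{kL}^{kL+L}|\Omega(X(t)-A(kL))|^2dt\le C_L$$
with respect to the joint law with $Y$ in place of $Y'$. The constant $C_L>0$ does not depend on $k$. Apply the inequality $E_Qg\le D(Q\|P)+\log E_Pe^g$ to $\lambda$ times the average loss. Since that loss lies in $[0,1]$,
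$$\alpha'_k\le(C_L+e^\lambda\alpha_k)/\lambda\qquad\text{for every }\lambda>0. \tag{10}$$

*Step 3: few paths suffice.* Put $O_k=\delta\lfloor A(kL)/\delta\rfloor$. On $[kL,kL+L)$ define
$$\hat X(t)=O_k+A(\delta\lfloor t/\delta\rfloor)-A(kL).$$
This is a function of $(O_k,\Xi_k)$, and $E|\hat X(t)-X(t)|\le c_1\delta$.

The pair $(Z_k,O_k)$ is a function of $\mathcal P_k$ and of randomness independent of $(\mathcal P_k,\Xi_k)$. Therefore
$$I(Z_k;\Xi_k\mid O_k)\le I(Z_k,O_k;\Xi_k)\le I(\mathcal P_k;\Xi_k).$$

Let $U=(O_k,\Xi_k)_{k<K}$. Given $U$, draw paths $Z_k^*$ independently from the conditional laws of $Z_k$ given $(O_k,\Xi_k)$. Let $Z^*$ be their concatenation. Comparing its conditional law with the product of the laws of $Z_k$ given $O_k$ shows that
$$I(Z^*;U)\le H(O_0,\dots,O_{K-1})+\sum_kI(Z_k;\Xi_k\mid O_k).$$
An integer vector with mean norm at most $a$ has entropy at most $C+d\log(1+a)$. Applied to $O_0/\delta$ and the increments $(O_{k+1}-O_k)/\delta$, this bounds the first term by $CK\log(1+L)$. By (9),
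$$\limsup_T\frac{I(Z^*;U)}T\le\gamma_L:=\frac{C\log(1+L)}L+\frac1L\sum_{w<L}(b-b_w),$$
and $\gamma_L\to0$ as $L\to\infty$.

The expected average of $\bar\rho(Z^*,\hat X)$ is at most $K^{-1}\sum_k\alpha'_k+c_1\delta$. Apply Lemma 3 with $a=\sqrt{\gamma_L}\,T$. It gives a set of $\exp(\sqrt{\gamma_L}\,T+o(T))$ paths whose loss (1) against $X$ is at most
$$K^{-1}\sum_k\alpha'_k+2c_1\delta+\sqrt{\gamma_L}+o(1). \tag{11}$$

Choose $L$ with $\sqrt{\gamma_L}<\min(h_\varepsilon,\varepsilon/5)$. Put $\lambda=5C_L/\varepsilon$ and $c_0=\varepsilon\lambda e^{-\lambda}/5$. Suppose some protocol had $\limsup_KK^{-1}\sum_k\alpha_k<c_0$. By (10), the bound (11) would be at most $4\varepsilon/5+o(1)$. Extending the paths to horizons that are not multiples of $L$ costs $o(1)$. We would obtain $h_\varepsilon\le\sqrt{\gamma_L}$, a contradiction. This proves part 2. ∎

**Remark 1.** Sufficiency uses stationarity only through (3) and the bound $\|v_{\mathscr R}(t)\|_4\le\kappa$. Both hold for deterministic leaders whose velocities are bounded and tend to zero: in Lemma 7, take $\nu'$ concentrated on the zero block. Such leaders also have $h=0$. The same protocol thus contains, in average mean square, the dynamic leaders of Zheng et al. (2014) with $a(t)\to0$, without knowing $a$.

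## 4 Containment control with leaders in statistical equilibrium

Suppose now that the position process $x_{\mathscr R}$ is itself stationary. This covers, for example, smooth outputs of a nonlinear exosystem on a compact attractor, started from an invariant law.

For a follower $i$, extend $X=x_{\mathscr R_i}$ to a stationary process on $\mathbb R$. Its *Pinsker σ-field* $\Pi_i$ consists of the events in $\sigma(X)$ whose indicator processes under the unit time shift have zero entropy rate. We use two classical facts (Rokhlin and Sinai, 1961).

- A finite-valued $\Pi_i$-measurable variable generates a zero-entropy process under the shift by $1/q$, for every positive integer $q$.
- The remote past of the process generated by any finite-valued function of $X$ under the unit shift is contained in $\Pi_i$.

**Theorem 9.** Assume (A1)–(A2), and let $x_{\mathscr R}$ be stationary. The following are equivalent.

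(a) Some protocol, which may depend on the leaders' law, achieves containment in mean square.

(b) Condition (A3) holds.

(c) For every follower $i$, some $\Pi_i$-measurable point lies in $Co(x_{\mathscr R_i}(0))$ almost surely.

(d) For every follower $i$, the hulls of $N+1$ copies of $x_{\mathscr R_i}(0)$, drawn conditionally independently given $\Pi_i$, almost surely have a common point.

**Proof.** (a)⇒(b) follows from Theorem 6.

(b)⇒(a). Start the protocol of Theorem 6 with all followers at the origin, and put $g(t)=\sum_iE\rho_i(t)^2$. The time averages of $g$ tend to zero, so $g(T)\le1$ at arbitrarily large times $T$. At such a time, stationarity gives $E|x_i(T)|^2\le C$. Returning linearly to the origin in one time unit then costs at most $C$. For every $r$ we thus obtain an excursion from the origin, of some duration $\ell_r$, whose expected cost profile $g_r$ satisfies $\int_0^{\ell_r}g_r\le4^{-r}\ell_r$.

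Move the followers to the origin during $[0,1]$. Let $t_1$ be uniform on $[1,1+\ell_1)$. Starting at $t_r$, repeat excursion $r$ a number $N_r$ of times, with fresh seeds, where $N_r$ is independent and uniform on $\{1,\dots,n_r\}$. Put $t_{r+1}=t_r+N_r\ell_r$.

Let $p_r$ be the density of $t_r$, supported in a bounded interval $[0,a_r]$. Choose $n_r$ so that $n_r\ell_r\ge a_r+\ell_{r+1}$. We claim that
$$\sum_{j\in\mathbb Z}p_r(t+j\ell_r)\le2^r/\ell_r\qquad\text{for all }t.$$
This holds for $r=1$. If it holds for $r$, then $p_{r+1}\le2^r/(n_r\ell_r)$, and $p_{r+1}$ is supported in $[0,a_r+n_r\ell_r]$. The next sum therefore has at most $2n_r\ell_r/\ell_{r+1}$ nonzero terms, which proves the claim.

By stationarity, the contribution of stage $r$ to the expected cost at time $t$ is at most
$$\int_0^{\ell_r}g_r(s)\sum_jp_r(t-s-j\ell_r)\,ds\le2^{-r}.$$
It vanishes for $t>a_{r+1}$. The sum over $r$ therefore tends to zero as $t\to\infty$.

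(b)⇒(c). Fix $i$ and $\eta>0$. Choose a map $\phi$ of finite range such that $F_k=\phi(X(k))$ satisfies $E|F_0-X(0)|\le\eta$. The σ-field $\mathcal T=\bigcap_L\sigma(F_k:k\le-L)$ is shift invariant and lies in $\Pi_i$.

Let $J$ be the index of the best path in $\mathcal C_T$, so that $H(J)=o(T)$. After shifting time by a suitable deterministic offset in $[0,1)$, we may assume
$$T^{-1}\sum_{k<T}E\bar\rho(c_J(k),X(k))\to0 .$$
Consider $m$ times in one residue class modulo $L$. The joint entropy of their $F_k$ given $\mathcal T$ is at least $mH(F_0\mid F_{\le-L})$. It is also at most $H(J)+\sum H(F_k\mid J,\mathcal T)$. Summing over the classes gives
$$\frac1T\sum_{k<T}I(F_k;J\mid\mathcal T)\le\frac{LH(J)}T+H(F_0\mid\mathcal T)-H(F_0\mid F_{\le-L}).$$
The right side tends to zero when $T\to\infty$ and then $L\to\infty$, by reverse martingale convergence.

By Pinsker's inequality, the laws of $F_k$ given $(J,\mathcal T)$ and given $\mathcal T$ are therefore close in total variation, on average over $k$. Hence $E\inf_zE[\bar\rho(z,F_0)\mid\mathcal T]\le\eta$. Replacing $F_0$ by $X(0)$ and enlarging $\mathcal T$ to $\Pi_i$ gives
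$$E\inf_z\int\bar\rho(z,x)\,\mu(dx)\le2\eta,$$
where $\mu$ is the conditional law of $X(0)$ given $\Pi_i$.

As $\eta$ is arbitrary, the infimum is zero almost surely. The integral is continuous in $z$ and tends to one at infinity, so it attains zero. Thus the compact convex set
$$\mathcal K=\bigcap_{x\in\operatorname{supp}\mu}Co(x)$$
is nonempty. Its point of least norm satisfies (c).

(c)⇒(b). Let $z$ be the given point and $\delta=1/q$. Choose a finite-valued $\Pi_i$-measurable $z'$ with $E|z-z'|\le\delta$. On $[k\delta,(k+1)\delta)$, let $Z$ be the time shift of $z'$ by $k\delta$. Then $E\bar\rho(Z(t),X(t))\le(1+\kappa)\delta$, and the restriction of $Z$ to $[0,T]$ has entropy $o(T)$. Lemma 3, with $a=\beta T$ and arbitrary $\beta>0$, gives $h(\mathscr R_i)=0$ on letting $\delta\to0$.

(c)⇔(d). Condition (c) says that $\mathcal K\ne\emptyset$ almost surely. By Helly's theorem, this means that any $N+1$ hulls from $\operatorname{supp}\mu$ intersect. The set of tuples with intersecting hulls is closed. It therefore contains $(\operatorname{supp}\mu)^{N+1}$ if and only if it has full $\mu^{\otimes(N+1)}$-measure. ∎

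**Corollary 10.** In the setting of Theorem 9, suppose that the leaders have completely positive entropy, that is, their Pinsker σ-field is trivial. Then mean square containment is possible if and only if, for each follower $i$, some fixed point almost surely lies in $Co(x_{\mathscr R_i}(t))$ for all $t$.

**Proof.** The point in (c) is now constant. Apply stationarity at rational times, and then continuity. ∎

## 5 Examples

In each example one follower measures two leaders.

**Example 1: containment without tracking.** On the line, let $z(t)=2\sin(t+\phi)$ with a uniform phase $\phi$, and put
$$x_1=z-\xi_1,\qquad x_2=z+\xi_2 .$$
Here $\xi_1,\xi_2$ are moving averages over unit intervals of independent stationary $\{0,1\}$-valued telegraph processes, independent of $\phi$. Their joint Pinsker σ-field is trivial.

The hull contains $z(t)$, so $h=0$ and mean square containment is possible. No fixed point stays in the hull.

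No fixed convex combination $y$ of the leaders can be tracked either. The proofs of Theorem 6(2) and of (b)⇒(c) apply unchanged with $Co(X)$ replaced by $\{y\}$. Tracking would therefore force $y$, and hence $y-z$, to have zero entropy. But $y-z$ is a nonconstant function of $(\xi_1,\xi_2)$.

**Example 2: Theorem 6 needs the time average.** Let $\xi$ be the stationary response of a damped linear oscillator to white noise. Put $x_{1,2}=\xi\pm S$, where
$$S(t)=\sum_{p\ge1}\big(\sin(2\pi t/p!+\phi_p)-\sin\phi_p\big)$$
and the uniform phases $\phi_p$ are independent of each other and of $\xi$. Then (A2) holds.

The variance of $S(t)$ is $\sum_p(1-\cos(2\pi t/p!))$. As a function of time, the sum of its first $P$ terms has mean $P$ and variance $P/2$. So the variance of $S(t)$ tends to infinity along a set of times of density one. By the central limit theorem, the origin lies in the hull with probability tending to one along this set. Thus $h=0$.

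However, $S(p!)\to0$ in $L^2$. Mean square containment would require estimating $\xi(p!)$ with vanishing error. The Kalman filtering error is bounded below even when $S$ is known, so this is impossible.

**Example 3: necessity needs stationarity.** In the plane, place the leaders at $(w(t)\pm2,z(t))$. Let $z$ interpolate independent fair signs at the multiples of an integer $B$. A path near the hull determines most of these signs, so $h>0$.

On each unit interval, let $w$ be a triangular pulse of height $\pm1$. Let the pulses in $[k^2B,(k+1)^2B]$ carry a channel codeword for the values of $z$ in the next such interval. For large $B$ the rate is below capacity, so the codes can be chosen with error probability tending to zero. The follower moves along $(0,\hat z(t))$, where $\hat z$ is the decoded path, and is contained in mean square. These leaders have bounded velocities and announce their manoeuvres in advance. Theorem 6 shows that leaders with stationary velocities cannot overcome positive containment entropy in this way.

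## 6 Conclusions

For leaders with stationary velocities and finite fourth moments on a fixed directed network, containment in average mean square under white measurement noise is possible exactly when the upstream hulls have zero containment entropy. The noise intensities do not affect this criterion, and the followers need no model of the leaders. For stationary positions, the criterion also decides mean square containment and amounts to the presence of a zero-entropy point in each hull.

The protocol establishes solvability and is not computationally efficient. It uses exponentially long lists and unconstrained inputs. Efficient protocols with bounded inputs, leaders with growing velocities, and an exact criterion for almost sure containment are left open.
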